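# Budget-Dependent Guarantees for Network-Based HIV Interventions via Reduced Cascade-Aware Suppression of Transmission

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that only $k$ of the virally unsuppressed individuals $\mathbf P$ in a transmission network can be treated. The Minimizing Infection via Node Treatment (MINT) problem asks whom to treat so that the expected number of new infections is smallest. Kangaslahti et al. approximate it within a ratio of $2\sqrt{|\mathbf P|}$ plus an additive error. The best known algorithm for Minimum-$k$-Union (MkU) lowers that ratio to $O(|\mathbf P|^{1/4+\varepsilon})$.

We give a polynomial-time algorithm, RECAST, with ratio $O(k^{1/4+\varepsilon})$ and no additive error. The ratio is independent of the network, and its exponent is optimal under the Hypergraph Dense versus Random conjecture. RECAST uses a new MkU algorithm that needs only $O(\log(1/\varepsilon))$ rounds of guessing. It also attains ratio $\tilde O(k^{1/4})$ in time $k^{O(\log\log k)}$, and ratio $\tilde O(\alpha)$ in time $2^{\tilde O(k/\alpha^4)}$ for $1\le\alpha\le k^{1/4}$, up to factors polynomial in the input length.

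## 1 Introduction

Antiretroviral therapy protects both the person treated and their contacts [Coh+11]. An agency that can support only a few patients intensively therefore faces a network problem, since the value of treating one person depends on who else could infect the same people.

Kangaslahti, Choo, Tambe, van Heerden and Johnson [KCT+26] model this decision as MINT. Let $F(\mathbf S)$ be the expected number of new infections after treating $\mathbf S$, and let $\mathbf S^\star$ be optimal. Their main theorem states that, with probability at least $1-2\delta$, their algorithm CAST returns $\hat{\mathbf S}$ with

$$F(\hat{\mathbf S})\le 2\sqrt{|\mathbf P|}\,F(\mathbf S^\star)+\eta\bigl(1+2\sqrt{|\mathbf P|}\bigr),$$

in time polynomial in the network size, $1/\eta$ and $1/\delta$.

Replacing the MkU subroutine of CAST by that of Chlamtáč, Dinitz and Makarychev [CDM17] improves the ratio to $O(|\mathbf P|^{1/4+\varepsilon})$. This is the strongest earlier guarantee we know, and it is our baseline. It still has an additive error, and it worsens as the population grows even when the budget is fixed.

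**Contributions.**

1. **A ratio governed by the budget.** RECAST achieves $F(\hat{\mathbf S})\le O(k^{1/4+\varepsilon})\,F(\mathbf S^\star)$ in polynomial time, for arbitrary edge probabilities.
2. **An exponentially better dependence on $\varepsilon$.** For MkU with $m$ sets, the algorithm of [CDM17] enumerates the leaves of a caterpillar whose length grows like $1/\varepsilon$. Ours reaches ratio $O(m^{1/4+\varepsilon}\log^3m)$ with running-time exponent $O(\log(1/\varepsilon))$. For MINT, this gives ratio $O(k^{1/4}\log^3k)$ at a time overhead of $k^{O(\log\log k)}$.
3. **A trade-off below the exponent $1/4$.** For $1\le\alpha\le k^{1/4}$, we obtain ratio $O(\alpha\log^3k)$ at a time overhead of $2^{\tilde O(k/\alpha^4)}$.

All three follow from Theorem 6. The last two also improve what is known for MkU itself (Theorem 9).

## 2 Preliminaries and Related Work

**Notation.** A *set system* $\mathcal R$ has a finite set $P$ of *members*, a finite universe $U$ of *elements* with rational weights $\mu_e>0$, and a set $R_v\subseteq U$ for each $v\in P$. The *cost* of $A\subseteq P$ is $c(A)=\mu(\bigcup_{v\in A}R_v)$. The system $\mathcal R-H$ is obtained by deleting the elements of $H\subseteq U$.

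The *degree* of $e$ in $W\subseteq P$ is the number of $v\in W$ with $e\in R_v$. The degree of $W$ is the maximum of this number over $e$. We write $n$ for the input length and count a coin flip of rational bias as one step. The notation $\tilde O$ hides powers of $\log k$.

**Concentration bounds.** Apart from polynomial-time maximum flow, our algorithms rely on only one outside result.

**Theorem 1** (Chernoff bound; see [DP09, Theorem 1.1]). *If $Y$ is a sum of independent random variables in $[0,b]$ and $\mathbb E Y=\lambda$, then $\Pr[|Y-\lambda|>\lambda/2]\le2e^{-\lambda/(12b)}$.*

**Probabilistic spread model.** We use the Independent Cascade model [KKT03]. A realization $\mathcal H$ of a directed graph $\mathcal G=(\mathbf V,\mathbf E,w)$ keeps each edge $e$ independently with probability $w_e$. Infection then travels along all directed paths of $\mathcal H$.

**Minimum-$k$-Union.** We reserve $k$ for the treatment budget and call the MkU parameter $r$.

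**Definition 2** (Weighted MkU). Given a set system with $m$ members and an integer $1\le r\le m$, find $r$ members of minimum cost. This cost is denoted by $\mathrm{OPT}$.

If $\beta$ is the $r$-th smallest cost of a single member, then $\beta\le\mathrm{OPT}\le r\beta$. The case $\beta=0$ is trivial. Otherwise, one of the *estimates* $\tau=2^i\beta$, for $0\le i\le\lceil\log_2r\rceil$, lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$.

Chlamtáč et al. [CDK+18] obtained ratio $2\sqrt m$, and [CDM17] obtained $O(m^{1/4+\varepsilon})$. The latter paper also shows that ratio $m^{1/4-\varepsilon}$ in polynomial time would refute the Hypergraph Dense versus Random conjecture. Its method descends from the Densest $k$-Subgraph algorithm of Bhaskara et al. [BCC+10], who also gave a subexponential trade-off for that problem.

**Origins of the techniques.** From [CDK+18] we take the idea of repeatedly buying a family with low cost per member. From [CDM17] we take four more ideas:

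- paying for high-degree elements in advance;
- pruning the optimum to a well-connected core;
- restricting to the sets that contain a guessed element (their hair step);
- expanding through shared elements (their backbone step).

What we add is a recursion in which these steps square a potential. Doubling the progress at the price of one extra vertex is reminiscent of the theorem of Sárközy and Selkow [SS05] on triple systems.

Our reduction to $2k$ candidates uses the Lagrangian cut argument familiar from bicriteria algorithms [HKPS05, SF11]. It is in the spirit of lossy kernelization [LPRS17]. Our sampler adapts the union estimator of Karp, Luby and Madras [KLM89]. Smaller sparsifiers are known for explicitly listed sums of monotone submodular functions; see the discussion in [BCC+26].

## 3 Reducing Interventions to the Scale of the Budget

Some proofs in this section and the next appear in Appendix A.

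**Definition 3** (MINT [KCT+26]). The input is a graph $\mathcal G=(\mathbf V,\mathbf E,w)$ with rational edge probabilities, a budget $k$, and a partition of $\mathbf V$ into positive nodes $\mathbf P$ and negative nodes $\mathbf N$. No edge enters $\mathbf P$. Let $F(\mathbf S)$ be the expected number of negative nodes reachable from $\mathbf P\setminus\mathbf S$ after $\mathbf S$ is removed. The goal is to minimize $F(\mathbf S)$ over $\mathbf S\subseteq\mathbf P$ with $|\mathbf S|\le k$.

We assume $1\le k<|\mathbf P|$, as the other cases are trivial.

The *cascade system* has member set $\mathbf P$. Its elements are the pairs $(\mathcal H,u)$ with $u\in\mathbf N$ and $\Pr(\mathcal H)>0$, and such a pair has weight $\Pr(\mathcal H)$. The set $R_v$ consists of the pairs in which $v$ reaches $u$ in $\mathcal H$. No path has a positive internal node, so, as in [KCT+26],

$$F(\mathbf S)=c(\mathbf P\setminus\mathbf S).\tag{1}$$

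The following form of max-flow min-cut duality is used throughout.

**Lemma 4** (Allocation). *Given $W\subseteq P$ and rationals $a,D>0$, one can compute in polynomial time sets $K\subseteq W$ and $G\subseteq U$, and numbers $x_{ve}\in[0,1]$ that vanish unless $v\in W$ and $e\in R_v$, such that:*

1. *$\sum_e\mu_ex_{ve}\le a$ for all $v$, with equality for $v\in W\setminus K$;*
2. *$\sum_vx_{ve}\le D$ for all $e$, and $\sum_{v\in K}x_{ve}=D$ for $e\in G$;*
3. *$x_{ve}=1$ whenever $v\in K$ and $e\in R_v\setminus G$.*

*Writing $x(A)=\sum_{v\in A}\sum_e\mu_ex_{ve}$, we have $x(A)\le D\,c(A)$ for all $A$. If $D=1$, then $x(K)=c(K)$.*

Its first consequence is that all but $2k$ individuals can be left untreated at a cost comparable to the optimum.

**Proposition 5.** *Let $\mathrm{OPT}$ be the minimum cost of $|P|-k$ members of an explicit set system. In polynomial time one can find $T\subseteq P$ with $|T|=\min\{2k,|P|\}$ and $c(P\setminus T)\le3\,\mathrm{OPT}$. Moreover, some $|T|-k$ members of $T$ together cost at most $\mathrm{OPT}$.*

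*Proof.* Let $A^\star$ be optimal. It omits only $k$ members, which gives the last claim for any $T$. Enlarging $T$ cannot increase $c(P\setminus T)$, so it suffices to achieve $|T|\le2k$. If $\mathrm{OPT}=0$, take the members of positive cost.

Otherwise, for each estimate $\tau$, apply Lemma 4 with $W=P$, $a=\tau/k$ and $D=1$, and put $T=P\setminus K$. Then

$$c(K)=x(K\cap A^\star)+x(K\setminus A^\star)\le\mathrm{OPT}+\tau .$$

Also $|T\cap A^\star|\,\tau/k=x(T\cap A^\star)\le\mathrm{OPT}$. Hence $\tau\ge\mathrm{OPT}$ implies $|T|\le2k$. The smallest estimate giving $|T|\le2k$ is therefore at most $2\,\mathrm{OPT}$, and we use that one. ∎

## 4 Reduced Cascade-Aware Suppression of Transmission (RECAST)

A *sketch* of a set system is a system on the same members whose cost $\hat c$ satisfies $\frac12c(A)\le\hat c(A)\le\frac32c(A)$ for every $A$. RECAST sketches the cascade system, reduces it to at most $2k$ members, and sketches again to shrink the universe.

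> **Algorithm 1: RECAST**
>
> **Input:** a MINT instance, $\varepsilon\in(0,1/4]$, an integer $1\le J\le k$, and $\delta\in(0,1)$.
>
> 1. Sample a sketch of the cascade system with failure probability $\delta/2$ (Lemma 8). Call its cost $\hat c$.
> 2. Apply Proposition 5 to this sketch to obtain $T$.
> 3. Repeat $\lceil\log_2(2/\delta)\rceil$ times: sketch the restriction of $\hat c$ to $T$ with failure probability $1/2$, and choose $|T|-k$ members of the result by Theorem 9.
> 4. Let $A$ be the choice with least $\hat c(A)$. Return $\hat{\mathbf S}=T\setminus A$.

Our main result is the following.

**Theorem 6.** *There is an absolute constant $C$ such that RECAST returns a set $\hat{\mathbf S}$ of size $k$ with*

$$\Pr\Bigl[F(\hat{\mathbf S})\le C\,(k/J)^{1/4}\,k^{\varepsilon}\log^3(2k)\cdot F(\mathbf S^\star)\Bigr]\ge1-\delta .$$

*Its running time is $\operatorname{poly}(n,\log(1/\delta))\cdot(2k)^{O(J\log(1/\varepsilon))}$.*

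**Corollary 7.** *For $k\ge4$, MINT has the following randomized approximations with no additive error.*

1. *Ratio $O(k^{1/4+\varepsilon})$ in polynomial time, for each fixed $\varepsilon>0$.*
2. *Ratio $O(k^{1/4}\log^3k)$ in time $\operatorname{poly}(n)\,k^{O(\log\log k)}$. This is polynomial when $k\le n^{O(1/\log\log n)}$.*
3. *Ratio $O(\alpha\log^3k)$ in time $\operatorname{poly}(n)\,k^{O((k/\alpha^4)\log\log k)}$, for $1\le\alpha\le k^{1/4}$.*

*Proof.* For part 1, take $J=1$ and run RECAST with $\min\{\varepsilon/2,1/4\}$. For parts 2 and 3, take $\varepsilon=1/(4\log_2k)$, with $J=1$ and $J=\lceil k/\alpha^4\rceil$ respectively. ∎

MkU with $m$ sets is a special case of MINT with $k\le|\mathbf P|=m$ [KCT+26, Proposition 9]. The conditional lower bound of [CDM17] therefore rules out any exponent below $1/4$ in part 1.

Theorem 6 rests on two further results. The first removes the additive error, and the second is the new MkU algorithm.

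**Lemma 8** (Sampling). *A sketch of the cascade system can be computed with failure probability $\delta$ in time $\operatorname{poly}(n,\log(1/\delta))$. For an explicit system with $m$ members, a sketch with $O(m^2)$ elements can be computed with failure probability $1/2$ in polynomial time.*

**Theorem 9.** *Let $m\ge2$, let $\varepsilon\in(0,1/4]$, and let $1\le J\le m$ be an integer. Weighted MkU with $m$ members has a deterministic $O((m/J)^{1/4}m^\varepsilon\log^3m)$-approximation. It runs in time $(m|U|)^{O(J\log(1/\varepsilon))}$ times a polynomial in the input length. All implied constants are absolute.*

## 5 Minimum-$k$-Union by Repeated Squaring

This section proves Theorem 9. Put $\Lambda=\lceil\log_2m\rceil$, and fix an integer $\rho$ with

$$1\le\frac{\rho}{64\Lambda^2(m/J)^{1/4}m^\varepsilon}\le2.$$

Until the final proof, we fix an integer $1\le r\le m$ and put $t=r/\rho$. We consider only systems with at most $m$ members, each of cost at most $t/J$. We use three definitions.

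- A *witness* is a set $X\subseteq P$ with $|X|\le r$ and $c(X)\le t$.
- A set $A\subseteq P$ is *$\alpha$-cheap* if $1\le|A|\le r$ and $c(A)\le\alpha|A|$.
- The *potential* of a nonempty set $W$ with respect to $X$ is $\Phi_X(W)=|W\cap X|^2/|W|$.

Subsets of witnesses are witnesses. Deleting elements preserves witnesses, cheap sets and the bound $t/J$.

Our aim is to find an 8-cheap set whenever a witness of size $r$ exists. The algorithm never knows the witness. If $t\le1$, every singleton is 1-cheap, so we assume $t>1$.

**Informal overview.** Take $J=1$. Suppose $W$ has $w$ members of unit cost, has degree $w/r$, and contains $s$ members of a witness. Keeping only the members through one witness element multiplies $(w,s)$ by about $(1/r,1/t)$. Expanding the result through shared elements, inside $W$, multiplies the pair by about $(w/r,s/t)$.

The two steps together square the quantity $(s^2/w)(r^2/t^4)$, which starts at $\rho^4/m$. If each result serves as the next $W$, then $O(\log(1/\varepsilon))$ guesses make this quantity impossibly large. So some step must fail, and a failure yields a cheap set. The lemmas below make this precise for members of unequal cost.

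### 5.1 Basic operations

**Testing.** To *test* a set $B$ with $|B|\le r$, apply Lemma 4 to it with $a=D=1$. If $K\ne\emptyset$, then $c(K)=x(K)\le|K|$, and the test yields the 1-cheap set $K$.

Otherwise $B$ *passes*. Its allocation, which we denote by $y$, then satisfies

$$\sum_e\mu_ey_{ve}=1\quad(v\in B),\qquad\sum_{v\in B}y_{ve}\le1\quad(e\in U).\tag{2}$$

In particular, a passing set has $|B\cap X|\le c(B\cap X)\le t$ for every witness $X$.

**Pooling.** A set that is cheap only after $H$ is deleted may be too small to pay for $H$. We therefore collect such sets.

**Lemma 10.** *Let $\alpha\ge1$ and $\mu(H)\le\beta r$. Let $Q$ be given as a disjoint union of sets that are $\alpha$-cheap in $\mathcal R-H$. A polynomial-time procedure $\mathrm{Settle}(Q)$ either returns a $(\beta+2\alpha)$-cheap set of $\mathcal R$, or certifies that $|Q|<r$ and that $|Q\cap X|\le t$ for every witness $X$ of $\mathcal R$.*

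*Proof.* If $|Q|<r$, test $Q$ in $\mathcal R$. Otherwise, take the given sets one at a time until their total size reaches $r$. Their total size is then below $2r$, so their union costs at most $\beta r+2\alpha r$ in $\mathcal R$. Return any $r$ of its members. ∎

**Layering.** The next lemma makes costs nearly uniform and bounds degrees.

**Lemma 11.** *A nonempty set $W$ can be partitioned in polynomial time into layers $L_1,\dots,L_h$, with $h\le\Lambda$, and a remainder $Q$. The procedure also gives numbers $a_i\in(1,t/J]$ and element sets $H_i\subseteq H$ with $\mu(H)\le r$, such that:*

1. *every singleton of $Q$ is 1-cheap in $\mathcal R-H$;*
2. *in $\mathcal R-H_i$, each member of $L_i$ has cost in $(a_i/2,a_i]$, and $L_i$ has degree at most $D_i=\Lambda a_i|W|/r$.*

*For $L\subseteq L_i$, call a nonempty set of the form $\{v\in L:R_v\cap\{e_1,\dots,e_J\}\neq\emptyset\}$, with $e_1,\dots,e_J\notin H_i$, a link of $L$. Then:*

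3. *every link has at most $JD_i$ members, and for each nonempty witness $X\subseteq L$, some link contains at least $Ja_i|X|/(4t)$ members of $X$.*

*Proof.* Put $a_i=2^{1-i}t/J$, and let $h$ be the number of indices $i\ge1$ with $a_i>1$. Since $t\le m$, we have $h\le\Lambda$. Start with $W_1=W$ and $H_0=\emptyset$. We maintain that the members of $W_i$ each cost at most $a_i$ in $\mathcal R-H_{i-1}$.

Form $H_i$ by adding to $H_{i-1}$ all elements of degree greater than $D_i$ in $W_i$. The added weight is at most $a_i|W|/D_i=r/\Lambda$. Let $L_i$ consist of the members of $W_i$ that cost more than $a_i/2$ in $\mathcal R-H_i$, and put $W_{i+1}=W_i\setminus L_i$. With $Q=W_{h+1}$ and $H=H_h$, parts 1 and 2 follow.

The size bound in part 3 follows from part 2. For the other claim, draw $J$ independent elements from $\bigcup_{v\in X}R_v\setminus H_i$, in proportion to weight. This union weighs at most $t$. Since $Ja_i\le t$, each $v\in X$ is hit with probability at least

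$$1-e^{-Ja_i/(2t)}\ge\frac{Ja_i}{4t}.$$

Some outcome hits at least the expected number of members. ∎

**Growing.** Let $B\subseteq L$ be nonempty and pass the test, with allocation $y$. Define

$$z_e=\sum_{v\in B}y_{ve},\qquad\phi(v)=\min\Bigl\{1,\sum_{e\in R_v}\mu_ez_e\Bigr\}\quad(v\in L).$$

Sort $L$ by decreasing $\phi$. The list $\mathrm{Grow}(B,L)$ consists of the prefixes of length $\min\{2^i,|L|\}$ for $0\le i\le\Lambda$.

**Lemma 12.** *Let $L$ have degree at most $D$ and contain a witness $X$ with $|X|\ge4dt$, where $d>0$. There is a core $K\subseteq X$ with $|K|\ge2dt$ and the following property. For every nonempty passing set $B\subseteq L$, some $B'\in\mathrm{Grow}(B,L)$ satisfies*

$$\Phi_K(B')\ge\frac{d^2}{8D}\,\Phi_K(B).$$

*Proof.* Apply Lemma 4 to $X$ with the parameters $(1/2,d)$, obtaining $K$, $G$ and $x$. We have $|X\setminus K|/2\le x(X)\le dt$, so $|K|\ge2dt$.

Parts 1 and 3 of that lemma give $\mu(R_v\setminus G)\le1/2$ for $v\in K$. By (2), every $v\in B\cap K$ therefore has $\sum_{e\in G}\mu_ey_{ve}\ge1/2$.

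For $v\in K$, the sum $\sum_e\mu_ex_{ve}z_e$ is at most $1/2$ and at most $\sum_{e\in R_v}\mu_ez_e$. It is thus at most $\phi(v)$. Hence

$$\sum_{v\in K}\phi(v)\ge d\sum_{e\in G}\mu_ez_e\ge\frac d2|B\cap K|,\qquad\sum_{v\in L}\phi(v)\le D\sum_e\mu_ez_e=D|B|.$$

Let $L_\theta=\{v\in L:\phi(v)>\theta\}$, and let $\Phi^*$ be the largest value of $\Phi_K$ on a nonempty $L_\theta$. By the Cauchy–Schwarz inequality,

$$\frac d2|B\cap K|\le\int_0^1|L_\theta\cap K|\,d\theta\le\int_0^1\sqrt{\Phi^*|L_\theta|}\,d\theta\le\sqrt{\Phi^*D|B|}.$$

So $\Phi^*\ge\frac{d^2}{4D}\Phi_K(B)$. Each nonempty $L_\theta$ lies in a listed prefix of at most twice its size, which loses at most a further factor of 2. ∎

### 5.2 Squaring the potential

For a set $W$ with $|W|>r$, the procedure $\mathrm{Square}(W)$ works as follows.

1. Partition $W$ by Lemma 11.
2. While $|Q|<r$ and some link of a current layer $L_i$ has size at most $r$ and fails the test in $\mathcal R-H_i$, move the resulting 1-cheap set from $L_i$ to $Q$.
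3. Run $\mathrm{Settle}(Q)$. If it finds a set, which is then 3-cheap, return that set.
4. Otherwise, return a list built from all links $B$ of all current layers $L_i$. If $|B|>r$, include $B$. If $|B|\le r$, include the sets of $\mathrm{Grow}(B,L_i)$, computed in $\mathcal R-H_i$.

Step 4 is reached only when $|Q|<r$. In that case every link of size at most $r$ passes its test, so the step is well defined. Step 2 has at most $r$ iterations, and the list has at most $M=\Lambda(\Lambda+1)|U|^J$ entries.

Put

$$\kappa=\frac{r}{256\Lambda^3t^2},\qquad\gamma=\min\Bigl\{\frac\kappa\Lambda,\ \frac{J\kappa^2}2\Bigr\}.$$

**Lemma 13.** *Let $X$ be a witness, and suppose $|W|>r$ and $\gamma\Phi_X(W)\ge1$. Then $\mathrm{Square}(W)$ returns either a 3-cheap set or a list containing some $W'\subseteq W$ with*

$$\gamma\Phi_X(W')\ge\bigl(\gamma\Phi_X(W)\bigr)^2.$$

*Proof.* Write $s=|W\cap X|$ and $\Phi=\Phi_X(W)$. Then $s^2=\Phi|W|>r\Lambda/\kappa=256\Lambda^4t^2$, so $s\ge2t$.

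Suppose step 4 is reached. Then $|Q\cap X|\le t\le s/2$, so some current layer $L_i$ has at least $s/(2\Lambda)$ members of $X$. Write $a=a_i$, $D=D_i$ and $d=s/(8\Lambda t)$. Substituting these values gives

$$\frac{d^2}{4D}=\frac{\kappa\Phi}{a}.\tag{3}$$

Apply Lemma 12 to the witness $X\cap L_i$ in $\mathcal R-H_i$, and let $K$ be its core. Since $|K|\ge2dt$, Lemma 11 gives a link $B$ with $|B\cap K|\ge Jad/2$ and $|B|\le JD$. By (3),

$$\Phi_K(B)\ge\frac{Ja^2d^2}{4D}=Ja\kappa\Phi.$$

*Case 1: $|B|>r$.* Then $JD>r$. Since $s\le r$, this gives $Ja>r^2/(\Lambda|W|)\ge\Phi/\Lambda$. So $W'=B$ has $\Phi_K(W')\ge(\kappa/\Lambda)\Phi^2$.

*Case 2: $|B|\le r$.* Lemma 12 and (3) give a listed set $W'$ with

$$\Phi_K(W')\ge\frac{\kappa\Phi}{2a}\cdot Ja\kappa\Phi=\frac{J\kappa^2}2\,\Phi^2 .$$

In both cases $\Phi_X(W')\ge\Phi_K(W')\ge\gamma\Phi^2$. ∎

The scale $a$ cancels in Case 2 because the link and the growth step use the same layer. However, the output may have at most $r$ members, and then it cannot be squared. We regrow such sets inside a fixed family of low degree.

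Let $\ell=\lceil\log_2(1/\varepsilon)\rceil$, and let $g$ be the least integer with $(2\Lambda)^g>m^2$. The procedure $\mathrm{Search}(L)$ builds a tree of nonempty subsets of $L$, with root $L$. It expands a node $W$ in one of two ways.

- **Squaring step, if $|W|>r$.** Run $\mathrm{Square}(W)$. The listed sets are the children of $W$.
- **Growth step, if $|W|\le r$.** Test $W$. If it passes, the sets of $\mathrm{Grow}(W,L)$ are its children.

A node is expanded only if the path to it has fewer than $\ell$ squaring steps and fewer than $g$ growth steps. The search stops as soon as an expansion yields a cheap set, and returns that set.

**Lemma 14.** *$\mathrm{Search}(L)$ runs within the time bound of Theorem 9. It returns a 3-cheap set provided that $L$ has degree at most $D$, that $L$ contains a witness of size at least $4dt$, and that*

$$\frac{d^2}{8D}\ge2\Lambda,\qquad\gamma\,\frac{(2dt)^2}{|L|}\ge m^{4\varepsilon}.\tag{4}$$

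*Proof.* The tree has depth at most $\ell+g$. By induction on the numbers of remaining steps of each kind, it has at most $M^\ell(\Lambda+1)^g$ leaves. Since $(\Lambda+1)^g\le(2\Lambda)^g\le2\Lambda m^2$, the time bound follows.

Let $K$ be the core given by Lemma 12, and put $\Psi(W)=\gamma\Phi_K(W)$. The root has $\Psi\ge m^{4\varepsilon}>1$. Every node has $\Psi\le\kappa r\le m^2$, because $t>1$.

Suppose no cheap set is found. Then each growth step has a child that multiplies $\Psi$ by at least $2\Lambda$, by Lemma 12. Each squaring step at a node with $\Psi\ge1$ has a child that at least squares $\Psi$, by Lemma 13 with the witness $K$.

Follow such children from the root until an unexpanded node is reached. This path has $\ell$ squaring steps or $g$ growth steps. Its last node therefore has $\Psi\ge m^{4\varepsilon2^\ell}\ge m^4$ or $\Psi\ge(2\Lambda)^g>m^2$. Both contradict $\Psi\le m^2$. ∎

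### 5.3 Starting the search

It remains to find a family that satisfies (4).

**Lemma 15.** *If a witness of size $r$ exists, an 8-cheap set can be found within the time bound of Theorem 9.*

*Proof.* Partition $P$ by Lemma 11 and run Settle on the remainder. If this finds no set, try every index $i$ and every nonempty $B$ that is either $L_i$ or a link of $L_i$, as follows.

Put $D=a_i|B|/r$. Form $H'$ by adding to $H_i$ the elements of degree greater than $D$ in $B$. The added weight is at most $a_i|B|/D=r$, so $\mu(H')\le2r$.

Start with $Q'=\emptyset$. Repeatedly run $\mathrm{Search}(B\setminus Q')$ in $\mathcal R-H'$, and add its output to $Q'$. Stop when $|Q'|\ge r$, when $Q'=B$, or when the search fails. Then run $\mathrm{Settle}(Q')$. By Lemma 10, any set it returns is 8-cheap in $\mathcal R$.

There are at most $\Lambda(1+|U|^J)$ trials, each with at most $r$ searches, which gives the time bound. We now show that some trial succeeds.

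**Choice of $B$.** Let $X$ be a witness of size $r$, and put

$$\xi=\frac r{t^2},\qquad\Gamma=\frac{J\xi^2r^2}{m}=\frac{J\rho^4}m\ge2^{24}\Lambda^8m^{4\varepsilon}.$$

The remainder contains at most $t\le r/2$ members of $X$. So some layer $L_i$ contains at least $r/(2\Lambda)\ge2t$ of them. Write $a=a_i$ and

$$\Phi_1=\frac{r^2}{4\Lambda^2m},\qquad\Phi_2=\frac{Ja\xi r^2}{64\Lambda^3m}.$$

The layer has potential at least $\Phi_1$. By Lemma 11, one of its links has size at most $J\Lambda am/r$ and contains at least

$$\frac{Jar}{8\Lambda t}=2t\,\frac{\Phi_2}{\Phi_1}$$

members of $X$. This link has potential at least $\Phi_2$.

Let $B$ be the link if $\Phi_2\ge\Phi_1$, and the layer otherwise. In both cases,

$$b:=|B\cap X|\ge2t,\qquad\Phi_X(B)\ge\max\{\Phi_1,\Phi_2\}.$$

**Success of this trial.** Suppose $\mathrm{Settle}(Q')$ finds no set. Then $|Q'|<r$ and $|Q'\cap X|\le t$. So $L=B\setminus Q'$ contains at least $b/2$ members of $X$, and the loop must have ended with $\mathrm{Search}(L)$ failing.

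Put $d=b/(8t)$. In $\mathcal R-H'$, the family $L$ has degree at most $D$ and contains a witness of size at least $4dt$. The first condition in (4) holds because

$$\frac{d^2}{8D}=\frac{\xi\,\Phi_X(B)}{512a}\ge\frac{\xi\Phi_2}{512a}=\frac{\Gamma}{2^{15}\Lambda^3}\ge2\Lambda .$$

For the second condition, note that $(2dt)^2/|L|\ge\Phi_X(B)/16$. Using $\kappa=\xi/(2^8\Lambda^3)$ and $a>1$, we have

$$\frac{J\kappa^2}{2}\cdot\frac{\Phi_1}{16}=\frac{\Gamma}{2^{23}\Lambda^8}\ge m^{4\varepsilon},\qquad\frac\kappa\Lambda\cdot\frac{\Phi_2}{16}=\frac{a\Gamma}{2^{18}\Lambda^7}\ge m^{4\varepsilon}.$$

Thus (4) holds for either value of $\gamma$. By Lemma 14, $\mathrm{Search}(L)$ succeeds, which is a contradiction. ∎

**Proof of Theorem 9.** Let $A^\star$ be an optimal solution, with $r_0$ members. We may assume $\mathrm{OPT}>0$. Try every estimate $\tau$ and every $Z\subseteq P$ with $|Z|\le J$. For each pair, delete the elements covered by $Z$ and discard the members whose remaining cost exceeds $\tau/J$.

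Next, choose members in batches. When $r\ge1$ members are still needed, consider the unchosen members with their weights scaled by $r/(\rho\tau)$. Each has scaled cost at most $t/J$, where $t=r/\rho$. Use Lemma 15 to obtain the next batch, and abandon the pair $(\tau,Z)$ if it fails. Finally, output the completed solution of least original cost. The running time is as claimed.

To bound the cost, consider $\tau\in[\mathrm{OPT},2\,\mathrm{OPT}]$. Build $Z\subseteq A^\star$ by adding members for as long as one of them increases $c(Z)$ by more than $\tau/J$. Since $c(Z)\le\mathrm{OPT}\le\tau$, fewer than $J$ members are added. For this $Z$, no member of $A^\star$ is discarded.

When $r$ members are still needed, at least $r$ members of $A^\star$ are unchosen. Any $r$ of them form a witness in the scaled system. Hence every batch is found. Before scaling, a batch of size $j$ has remaining cost at most

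$$8\rho\tau\,\frac jr\le8\rho\tau\Bigl(\frac1r+\dots+\frac1{r-j+1}\Bigr).$$

Adding $c(Z)$, the total cost is at most $(1+16\rho(1+\ln m))\,\mathrm{OPT}$. This factor is $O((m/J)^{1/4}m^\varepsilon\log^3m)$. ∎

## 6 Conclusion and Discussion

The approximability of MINT is controlled by the number of available treatments. RECAST achieves the conditionally optimal exponent $1/4$ in that parameter, up to any fixed $\varepsilon$, with no additive error. Its MkU subroutine approaches this exponent with logarithmically many guesses and passes it in subexponential time.

These are asymptotic results, and we report no experiments. The constants are large, so the bound is not numerically better than that of CAST on networks of the size studied in [KCT+26]. We also do not obtain ratio $\tilde O(k^{1/4})$ in polynomial time for every budget. That question remains open, as does the optimality of the exponent 4 in the running time $2^{\tilde O(k/\alpha^4)}$.

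## A Deferred proofs

**Proof of Lemma 4.** Build a network with the following arcs:

- capacity $a$ from the source to each $v\in W$;
- capacity $\mu_e$ from $v$ to each $e\in R_v$;
- capacity $D\mu_e$ from each element $e$ to the sink.

Compute a maximum flow, and let $\mu_ex_{ve}$ be its value on $(v,e)$. Let $K$ and $G$ be the members and elements on the source side of a minimum cut. Every arc leaving that side is saturated, and every arc entering it carries no flow. Together with flow conservation, this gives parts 1–3.

Part 2 gives $x(A)\le D\,c(A)$. If $D=1$, parts 2 and 3 give $\sum_{v\in K}x_{ve}=1$ for every element covered by $K$. Hence $x(K)=c(K)$. ∎

**Proof of Lemma 8.** We first describe a sampler that covers both cases. Suppose we have sets $C_v\supseteq R_v$ with $\mu(C_v)\le\beta\mu(R_v)$. For each nonempty $C_v$, draw

$$N=\bigl\lceil12\beta\ln(2^{|P|+1}/\delta)\bigr\rceil$$

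independent elements from $C_v$, in proportion to weight. Each draw $e$ becomes a separate element of the new system. It belongs to the members $u$ with $e\in R_u$, and its weight is

$$\omega(e)=\Bigl(N\sum_{u:\,e\in C_u}\frac1{\mu(C_u)}\Bigr)^{-1}.$$

An element $e\in\bigcup_uC_u$ is drawn $\mu_e/\omega(e)$ times in expectation. So $\mathbb E\,\hat c(A)=c(A)$ for every $A$.

A draw $e$ contributes to $\hat c(A)$ only if $e\in R_u$ for some $u\in A$. In that case $\omega(e)\le\mu(C_u)/N\le\beta c(A)/N$.

If $c(A)=0$, then $\hat c(A)=0$. Otherwise, Theorem 1 bounds the probability that $|\hat c(A)-c(A)|>c(A)/2$ by $2e^{-N/(12\beta)}\le\delta2^{-|P|}$. A union bound over $A$ shows that the result is a sketch with probability at least $1-\delta$.

For an explicit system, take $C_v=R_v$, $\beta=1$ and $\delta=1/2$. This gives $O(m^2)$ elements.

For the cascade system, let $C_v$ consist of all pairs $(\mathcal H,u)$ in which $\mathcal H$ contains an edge leaving $v$. This event has probability $p_v=1-\prod_{e\text{ leaving }v}(1-w_e)$. Clearly $R_v\subseteq C_v$ and $\mu(C_v)=|\mathbf N|p_v$. Every edge leaving $v$ ends at a negative node, so $\mu(R_v)\ge p_v$. We may therefore take $\beta=|\mathbf N|$.

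To sample from $C_v$, order the edges leaving $v$ as $e_1,e_2,\dots$. Choose $e_j$ to be the first one present with probability $w_{e_j}\prod_{i<j}(1-w_{e_i})/p_v$. Then sample all undecided edges independently, and choose $u\in\mathbf N$ uniformly. The memberships and the weight of each draw can be computed in polynomial time. ∎

**Proof of Theorem 6.** With probability at least $1-\delta/2$, step 1 produces a sketch. Given this, at least one repetition of step 3 produces a sketch with probability at least $1-\delta/2$. Assume both events hold.

Let $\mathrm{OPT}$ be the minimum of $\hat c$ over sets of $|\mathbf P|-k$ members. By (1), $\mathrm{OPT}\le\frac32F(\mathbf S^\star)$. Let $\alpha$ be the ratio in Theorem 9 for $m=|T|$. That theorem applies because $J\le k<m\le2k$.

By Proposition 5, some $|T|-k$ members of $T$ have $\hat c$-cost at most $\mathrm{OPT}$. In a successful repetition, their sketched cost is at most $\frac32\mathrm{OPT}$. The set chosen in that repetition therefore has $\hat c$-cost at most $3\alpha\,\mathrm{OPT}$, and so does the set $A$ chosen in step 4. Hence

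$$F(\hat{\mathbf S})\le2\,\hat c\bigl((\mathbf P\setminus T)\cup A\bigr)\le2(3+3\alpha)\,\mathrm{OPT}\le9(1+\alpha)\,F(\mathbf S^\star).$$

Since $m\le2k$, this is the stated ratio.

Each call to Theorem 9 has at most $2k$ members, $O(k^2)$ elements, and weights of polynomial bit length. All other steps take time $\operatorname{poly}(n,\log(1/\delta))$. The running-time bound follows. ∎
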